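\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qo}{Q^{\rm old}}

\title{Learning to Staff a Large $M/G/s$ Queue:\\
Minimax Rates When All Service Moments Are Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the cost-minimizing number of servers in a
first-come-first-served $M/G/s$ queue can be learned from one trajectory that
is never reset. Costs are linear, the offered load $\lambda$ is large, and the
unknown service law has finite moments of all orders. Lognormal and
deterministic service are included. The data consist of customers inherited at
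the start and those arriving during $T\ge1$ mean service times.

The minimax expected optimality gap, capped at $\sqrt\lambda$, has order
$\sqrt\lambda/T+1/\sqrt T$. It is attained by replaying the observed customers
at every staffing level. The lower bound holds at each such service law, even
when that law is known. If a safe set of levels containing the optimum is
supplied and no inherited customer has waited, the minimax pseudo-regret has
order $\sqrt\lambda\log T+\sqrt T$. A policy with at most $\log_3T$
nonpreemptive staffing changes attains this order, and its expected realized
regret obeys the same upper bound.

Two queueing estimates, both for square-root staffing levels, underlie these
rates. Replay measures the marginal value of one server with error
$O(T^{-1/2})$, however large the system. The mean queue length is strongly
convex in the number of servers, with modulus at least of order
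$\lambda^{-1/2}$.
\end{abstract}

\section{Introduction}

A large service system is commonly staffed by the square-root rule: at offered
load $\lambda$, employ about $\lambda+\beta\sqrt\lambda$ servers. For
exponential service the right safety factor $\beta$ is known \cite{HW,BMR}. For
other service laws there is no general formula, and in practice neither the law
nor the load is known exactly. One can instead learn the staffing level from
the running system.

Nozohour Yazdi and Zhao \cite{NZ} do so by direct sample-average approximation
(SAA). They operate each candidate without resetting the queue and rank the
observed average costs. One of their reasons for ranking is that an integer
staffing level has no ordinary gradient. They verify their hypotheses for an
$M/M/1$ model and study lognormal $M/G/s$ staffing numerically. They leave
cumulative regret open, and they ask when learned staffing improves on
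square-root prescriptions in the Halfin--Whitt regime.

The answer depends on how the learning time grows with $\lambda$. Regeneration
at the empty state is of little use for this, since that state has probability
at most $e^{-\lambda}$. The signal is also faint. One server costs one unit per
unit time, while a direct cost average over $T$ mean service times fluctuates
by at least order $\sqrt{\lambda/T}$.

We show that staffing does have a usable discrete gradient. The value of one
more server is an integral of the lengths of the busy periods that an added
server would experience. These lengths have bounded moments at every system
size, and their integral can be computed from one trajectory.

The following results assume Poisson arrivals, linear costs, large $\lambda$,
and service times with finite moments of all orders. No density or
exponential moment is required.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
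\item At levels above $\lambda+\beta\sqrt\lambda+1$, for fixed $\beta>0$,
replaying the observed customers estimates the cost difference between
adjacent levels with error $O(T^{-1/2})$, uniformly in $\lambda$
(Theorem~\ref{thm:accuracy}).

\item The stationary mean queue length $L(s)=\E Q_s$ satisfies
\[
L(s)-2L(s+1)+L(s+2)\ge\Pp(Q_s=1)\qquad(s>\lambda).
\]
The right side is at least $c/\sqrt\lambda$ when $(s-\lambda)/\sqrt\lambda$
stays in a compact subset of $(0,\infty)$ (Theorem~\ref{thm:curvature}).

\item After $T\ge1$ mean service times, with inherited customers included in
the data, the minimax expected optimality gap has order
\[
\boxed{\ \frac{\sqrt\lambda}{T}+\frac1{\sqrt T}\ }
\]
(Theorems~\ref{thm:terminal} and~\ref{thm:lower}). The gap is capped at
$\sqrt\lambda$ unless a safe set of levels is supplied. The lower bound allows
the learner to know the service law, so ignorance of that law costs only a
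constant factor.

\item With a supplied safe set, and an initial state in which no customer has
waited, the minimax pseudo-regret has order $\sqrt\lambda\log T+\sqrt T$. The
upper bound also holds for expected realized regret, including transients and
the cost of servers who finish their work after a staffing cut
(Theorems~\ref{thm:regret} and~\ref{thm:lower}).
\end{enumerate}

\subsection{Related literature and positioning}

The learning algorithms GOLiQ \cite{GOLiQ} and LiQUAR \cite{LiQUAR} treat a
single server with a continuous service rate. Jia, Shi, and Shen \cite{JSS}
learn prices for a fixed pool of exponential servers. Bassamboo and Zeevi
\cite{BZ} study data-driven staffing at the fluid scale, and Randhawa \cite{Ra}
bounds the optimality gap of square-root staffing in known Markovian models.
Simulating several staffing levels on common input is standard; see
\cite{AEH}. We claim no novelty for that device. We know of no earlier
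minimax rate, jointly in system size and horizon, for staffing with general
service times.

Weber \cite{We} proved that mean delay is convex in the number of servers.
Theorem~\ref{thm:curvature} gives a quantitative version for Poisson arrivals.
Our variation of the time at which one server becomes available is in the
spirit of his argument. That a perturbation travels along one server's busy
period is familiar from perturbation analysis \cite{FH}. Identity
\eqref{eq:reed} is a stationary form of Reed's equation \cite{Re}. Queue-length
bounds uniform in the number of servers are due to Goldberg and Li \cite{GL}
and Hong \cite{Ho}; Hong also compares a system with one lacking a server. We
need the fluctuations of the \emph{difference} between two staffing levels,
which is smaller than the queue length by a factor $\sqrt\lambda$.

Section~\ref{sec:model} defines the model and Section~\ref{sec:method} the
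procedures. Section~\ref{sec:theory} contains the theorems and proofs.
Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Persistent Staffing and the Observed Record}\label{sec:model}

Customers arrive at the points $a_j$ of a Poisson process of rate $\lambda$ on
$\mathbb R$. Their service times $S_j>0$ are i.i.d.\ with law $F$ and are
independent of the arrivals. We measure time in mean service times and assume
\begin{equation}\label{eq:moments}
\E S=1,\qquad \E S^k\le M_k<\infty\quad(k\ge2).
\end{equation}
By the Paley--Zygmund inequality, $\Pp(S>1/2)\ge\theta:=1/(4M_2)$. Write
$\bar F(x)=\Pp(S>x)$, and let $\F_t$ be generated by the pairs $(a_j,S_j)$ with
$a_j\le t$.

Service is first-come-first-served and nonpreemptive. Under staffing $s(t)$,
customer $j$ starts at the first time $b_j\ge\max(a_j,b_{j-1})$ at which fewer
than $s(b_j)$ earlier customers remain in the system.

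For a constant integer level $s>\lambda$, the stationary system is the
increasing limit of systems started empty in the remote past \cite{Lo}. Let
$X_s(t)$ be its population and $Q_s=(X_s-s)^+$ its queue length. Then
$L(s):=\E Q_s(0)$ is finite because $\E S^2<\infty$ \cite{KW}. For a waiting
cost $h>0$, put
\[
f(s)=s+hL(s),\qquad G(s)=L(s)-L(s+1),
\]
and $f(s)=\infty$ for $s\le\lambda$. Charging also for customers in service, as
in \cite{NZ}, adds the constant $h\lambda$ to $f$. Let $s^*$ be the smallest
minimizer and $f^*=f(s^*)$. Because an unstable recommendation has infinite
cost, we also use the capped gap
\[
\ell_\lambda(s)=\min\{f(s)-f^*,\sqrt\lambda\}.
\]
For fixed $0<\beta_1<\beta_2$, a \emph{safe set} is an interval $\mathcal A$ of
integers with
\[
s^*\in\mathcal A\subset[\lambda+\beta_1\sqrt\lambda,\ \lambda+\beta_2\sqrt\lambda].
\]

\paragraph{The record.}
The record $\mathcal D_T$ is the list of nonempty intervals
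$[a_j,a_j+S_j)\cap[0,T)$. It does not depend on the staffing in force. Every
customer in it is in the system at some time in $[0,T)$. Given arrival time
stamps, a customer's entry is known once that customer has left or has been in
service for time $T$. Thus long services need not be observed to completion.

Let $X_\infty(t)=\#\{j:a_j\le t<a_j+S_j\}$ be the infinite-server population,
and let $\bar X_T$ be its average over $[0,T]$. Both can be read from the
record on this window.

\paragraph{Regret.}
For the regret results the system starts in the \emph{no-wait state}:
$b_j=a_j$ whenever $a_j\le0$, as after a period of ample staffing. Let $B(t)$
and $Q(t)$ be the actual numbers in service and waiting. Following \cite{NZ},
define
\begin{align*}
\mathrm{Reg}^{\rm ps}(T)&=\int_0^T\{f(s(t))-f^*\}\,dt,\\
\mathrm{Reg}^{\rm real}(T)&=\int_0^T\big[\max\{s(t),B(t)\}+hQ(t)\big]\,dt-f^*T.
\end{align*}

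\paragraph{Capacities and profiles.}
A \emph{capacity} is a nonempty finite sum $\kappa=\sum_i\one_{[z_i,\infty)}$,
where $z_i\ge0$ is the time at which server $i$ becomes available. Serve only
the customers with $a_j>0$, according to
\begin{equation}\label{eq:start}
b_j=\min\big\{t\ge a_j:\ \#\{i<j:a_i>0,\ b_i+S_i>t\}<\kappa(t)\big\},
\end{equation}
and let $Q^\kappa(t)$ be the number waiting. Induction on $j$ shows that no
start time increases when
\begin{enumerate}[label=(M\arabic*),leftmargin=3.5em,itemsep=0pt]
\item the capacity is raised;
\item customers are deleted and the others keep their service times; or
\item arrivals are made earlier and the $n$th customer keeps the $n$th service
time.
\end{enumerate}

Customers with $a_j\le0$ affect later ones only through their \emph{profile}
\[
\xi(x)=\#\{j:a_j\le0,\ b_j+S_j>x\},\qquad x\ge0.
\]
At level $s$ they leave the capacity $(s-\xi)^+$, and we write $Q^{s,\xi}$ for
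the resulting queue. Let $\xi^s$ be the profile of the stationary $s$-server
system and $\xi^\infty$ that of the no-wait state. Then
$\xi^\infty\le\xi^{s+1}\le\xi^s$.

\section{Replay Sample-Average Learning}\label{sec:method}

The terminal procedure uses $h$ and the record. It does not use $\lambda$,
$F$, or the moment bounds.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=2.2cm]
\item For each candidate $s$, pass the recorded customers through a virtual
$s$-server queue started in the no-wait state. This produces
$\widehat Q_s=Q^{s,\xi^\infty}$ on $[0,T)$.
\item Compute $\widehat L_T(s)=T^{-1}\int_0^T\widehat Q_s(t)\,dt$ and
$\widehat f_T(s)=s+h\widehat L_T(s)$.
\item Return a minimizer $\widehat s_T$ of $\widehat f_T$ over the integers
$s\ge\max(1,\bar X_T)$. If a safe set is supplied, return instead a minimizer
$\widehat s_T^{\mathcal A}$ over $\mathcal A$.
\end{enumerate}
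The record suffices for Step 1, because a customer with $a_j+S_j\ge T$ cannot
leave any virtual queue before $T$.

\paragraph{The online policy.}
Start with any level in $\mathcal A$ and review it at times $t_k=3^k$,
$k\ge1$; put $t_0=1$. If all customers who arrived by $t_{k-1}$ entered service
by $2t_{k-1}$, then $\mathcal D_{t_{k-1}}$ is known at time $t_k$. In that case
switch to $\widehat s^{\mathcal A}_{t_{k-1}}$. Otherwise keep the current
level.

\section{Theoretical Guarantees}\label{sec:theory}

We first express the effect of one server through its busy periods and bound
those periods uniformly in the load. From this we obtain the accuracy of replay
and the curvature of $f$. The upper and lower bounds for learning come last.

Assumption \eqref{eq:moments} is in force throughout, and
$\lambda\ge\lambda_0$. The threshold $\lambda_0$ and the constants $c,C>0$
depend only on $h$, $(M_k)$, and any displayed parameters
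$\beta,\beta_1,\beta_2,q$. The symbol $\eps(x)$ denotes a nonnegative function,
which may change from line to line, such that
$\eps(x)\le C_p(1+x^+)^{-p}$ for every $p$, with constants of the same kind.
For a fixed $\beta>0$ put
\[
s_0=\lceil\lambda+\beta\sqrt\lambda\rceil .
\]
Finally, $0=R_0<R_1<\cdots$ is a renewal sequence with increment law $F$,
independent of everything else.

\subsection{The marginal server}

Add one server, called the \emph{probe}, to a capacity $\kappa$ at time $u$.
Follow it until it first finds nobody waiting; in a tie it acts after all other
events. For a bounded interval $I\subset[0,\infty)$, let $N_I^\kappa(u)$ be the
number of services that it starts in $I$ during this first busy period.

\begin{lemma}[Probe representation]\label{lem:probe}
\textnormal{(a)} For $0\le z'\le z\le\infty$, on every sample path,
\begin{equation}\label{eq:probe}
\int_I\Big(Q^{\kappa+\one_{[z,\infty)}}-Q^{\kappa+\one_{[z',\infty)}}\Big)(t)\,dt
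=\int_{z'}^zN_I^\kappa(u)\,du .
\end{equation}
\textnormal{(b)} $N_I^\kappa(u)$ has the law of
$\#\{0\le m<N:u+R_m\in I\}$ for a random integer $N$. The probability
$\pi_m^\kappa(u):=\Pp(N>m\mid R)$ is nonincreasing in $\kappa$, is
nondecreasing in $\lambda$, and satisfies
\begin{equation}\label{eq:sandwich}
\Pp\big(Q^\kappa(u+R_i)>i\ \ \forall i\le m\mid R\big)\le\pi_m^\kappa(u)
\le\Pp\big(Q^\kappa(u+R_i)>0\ \ \forall i\le m\mid R\big).
\end{equation}
\end{lemma}

\begin{proof}
(a) Rule \eqref{eq:start} assigns each customer to the server that is free
earliest. Hence each start time $b_j(u)$ is continuous and piecewise linear in
$u$. Outside a countable set of values of $u$, no epoch in the probe's first
busy period coincides with another event. A small change of $u$ then shifts the
starts in that busy period by the same amount and changes no other start up to
the end of $I$. The area under the queue on $I$ is
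$\sum_j|[a_j,b_j(u))\cap I|$, so its derivative is $N_I^\kappa(u)$ almost
everywhere. Integrate in $u$.

(b) Put $r_i=u+R_i$. The experiment is driven by the arrival times and by one
unused service time at each service start. Its law is therefore unchanged if
the probe uses the increments of $R$ as its service times and removes the
\emph{last} waiting customer at each $r_i$. That customer is the most recent
arrival not yet removed, and so is determined by $R$ and the arrival times.
Deleting this customer from the input does not alter any earlier service.

Let $Q^{[i]}$ be the queue with capacity $\kappa$ after deleting the customers
so designated at $r_0,\dots,r_{i-1}$, where they exist. Then
\[
\{N>m\}=\{Q^{[i]}(r_i)>0\text{ for all }i\le m\}.
\]
We assign the remaining service times in two ways. Both give the correct law
of the experiment.

First attach a service time to each customer. Then (M2) gives
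$Q^{[i]}\le Q^\kappa$, hence the upper bound, and (M1) gives monotonicity in
$\kappa$. An arrival at time $a$ survives the deletions exactly when every
interval $[a,t]$ contains more arrivals than deletion times. Extra arrivals
preserve this property, so (M2) gives monotonicity in $\lambda$.

Next attach the $n$th service time to the $n$th undeleted customer. The $n$th
undeleted arrival is no earlier than the $n$th original arrival. By (M3),
deletion does not increase the number of starts by any time. It lowers the
number of arrivals by at most $i$. Thus $Q^{[i]}\ge Q^\kappa-i$, which gives
the lower bound.
\end{proof}

\subsection{Queueing estimates uniform in the load}

For the stationary systems define
\[
\tau_s(u)=\min\{m\ge0:Q_s(u+R_m)=0\},\qquad
H_I(u)=\#\{m<\tau_{s_0}(u):u+R_m\in I\}.
\]
If $\kappa\ge(s_0-\xi^{s_0})^+$, then $Q^\kappa\le Q_{s_0}$. Suppose also that
$\kappa$ is fixed given the past. By \eqref{eq:sandwich}, conditionally on the
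past,
\begin{equation}\label{eq:dom}
N_I^\kappa(u)\text{ is stochastically smaller than }H_I(u).
\end{equation}
Let $V=\min\{x\ge0:\xi^{s_0}(x)<s_0\}$ be the virtual waiting time at $0$.

\begin{lemma}[Short busy periods]\label{lem:busy}
For every $q\ge1$,
\[
\|Q_{s_0}(0)\|_q\le C\sqrt\lambda,\qquad \|V\|_q\le C/\sqrt\lambda,\qquad
\|\tau_{s_0}(0)\|_q\le C .
\]
If $I\subset[t,\infty)$, then $\|H_I(u)\|_q\le\eps(t-u)$.
\end{lemma}

\begin{proof}
Drop the subscript $s_0$ and put $\delta=s_0-\lambda$.

\emph{A balance identity.} Define the stationary process
\[
Z(t)=\sum_{b_j\le t}\big[\one\{b_j+S_j>t\}-\bar F(t-b_j)\big]
+\sum_{a_j\le t}\bar F(t-a_j)-\lambda .
\]
The first sum may be extended to all $a_j\le t$, as the added terms vanish.
Also
\[
\sum_{a_j\le t}\big[\bar F(t-b_j)-\bar F(t-a_j)\big]
=\int\#\{j:a_j\le t-x<b_j\}\,F(dx).
\]
Therefore
\begin{equation}\label{eq:reed}
X(t)-s_0=Z(t)-\delta+\int Q(t-x)\,F(dx).
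\end{equation}

\emph{Noise along the renewal sequence.} Put $Y_n=\sum_{i<n}Z(-R_i)$. We claim
that, for each integer $r>2$,
\begin{equation}\label{eq:Y}
\E|Y_n|^r\le C(\lambda n)^{r/2}.
\end{equation}
Let $\Pi(y,x)=\#\{i<n:-R_i\in[y,y+x)\}$ and
$\bar\Pi(y)=\int\Pi(y,x)F(dx)$. Then
\begin{equation}\label{eq:Ysplit}
Y_n=\sum_j\big[\Pi(b_j,S_j)-\bar\Pi(b_j)\big]
+\Big[\sum_j\bar\Pi(a_j)-\lambda\int\bar\Pi(y)\,dy\Big].
\end{equation}
Given $R$ and the arrival times, the first sum consists of martingale
differences, because $b_j$ depends only on earlier service times. For such
differences $d_j$ we use the Burkholder--Rosenthal inequality \cite{Bu},
\[
\E\Big|\sum d_j\Big|^r\le C_r\Big\{\E\Big(\sum\E_{j-1}d_j^2\Big)^{r/2}
+\sum\E|d_j|^r\Big\}.
\]

At most $2s_0$ services longer than $1/2$ can start in $[k,k+1)$. The service
times from the first start at or after $k$ onward are i.i.d. The number of
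starts in $[k,k+1)$ is thus at most a sum of $2s_0+1$ geometric variables with
success probability at least $\theta$. Its $L^q$ norm is at most $C\lambda$.
For $p\in\{2,r\}$, Minkowski's inequality now gives, conditionally on $R$,
\[
\Big\|\sum_j\int\Pi(b_j,x)^pF(dx)\Big\|_q\le C\lambda\Gamma_p,\qquad
\Gamma_p:=\sum_{k\in\mathbb Z}\int\Pi(k,x+1)^pF(dx).
\]
Let $\nu_i(y)$ count the renewal points within distance $y$ of $R_i$. The same
geometric comparison gives $\|\nu_i(y)\|_q\le C(1+y)$ for every $q$. Since
\[
\sum_k\Pi(k,x+1)^p\le(x+2)\sum_{i<n}\nu_i(x+1)^{p-1},
\]
we get $\|\Gamma_p\|_q\le Cn$. The first sum in \eqref{eq:Ysplit} therefore has
$r$th moment at most $C\{(\lambda n)^{r/2}+\lambda n\}$. Given $R$, the second
term is a compensated Poisson integral. Its conditional $r$th moment is at most
$C\{(\lambda\int\bar\Pi^2)^{r/2}+\lambda\int\bar\Pi^r\}$, and
$\int\bar\Pi^p\le\Gamma_p$. This proves \eqref{eq:Y}.

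The sequence $Z(-R_i)$ is stationary, so \eqref{eq:Y} holds for every block of
$n$ terms. For $r>2$ such a bound implies
$\E\max_{m\le n}|Y_m|^r\le C(\lambda n)^{r/2}$ \cite{Se}. Let
$U=\sup_{m\ge0}(Y_m-m\delta/2)$. For $y\ge1$, split the range of $m$ at
$y,2y,4y,\dots$ and use $\delta\ge\beta\sqrt\lambda$. This gives
$\Pp(U>y\delta)\le Cy^{-r/2}$. As $r$ is arbitrary, $\|U\|_q\le C\delta$.

\emph{Reaching an empty queue.} Let $\sigma=\min\{m\ge0:Q(-R_m)=0\}$, and let
$\E^R$ average over $R$ only. The left side of \eqref{eq:reed} equals $Q(t)$
when $Q(t)>0$. Iterating it up to step $\sigma\wedge n$ gives
\[
Q(0)=\E^R\big[Q(-R_n)\one\{\sigma>n\}+Y_{\sigma\wedge n}
-\delta(\sigma\wedge n)\big].
\]
Hence
\[
Q(0)+\tfrac\delta2\,\E^R(\sigma\wedge n)
\le\E^R\big[Q(-R_n)\one\{\sigma>n\}\big]+\E^RU .
\]
The variables $Q(-R_n)$ have a common integrable law. Taking expectations shows
that $\E\sigma<\infty$, and then the first term on the right tends to zero in
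$L^1$. Thus
\[
Q(0)+\tfrac\delta2\,\E^R\sigma\le\E^RU .
\]
This proves the bound for $Q$. It also bounds every moment of the stationary
process $g(t)=\E^R\min\{m\ge0:Q(t-R_m)=0\}$.

From a point where $g\le\sqrt n$, the backward walk avoids an empty queue for
$n$ further steps with probability at most $n^{-1/2}$. The Markov property at
steps $0,n,\dots,(k-1)n$ yields
\[
\Pp(\sigma>kn)\le k\,\Pp(g(0)>\sqrt n)+n^{-k/2}.
\]
Since $k$ is arbitrary, every moment of $\sigma$ is bounded. Reversing the first
$m$ increments of $R$ and using stationarity gives
$\Pp(\tau(0)>m)=\Pp(\sigma>m)$.

\emph{The remaining bounds.} Write $\tau=\tau(u)$. We have
$\|R_\tau\|_q\le\sum_m\|R_m\|_{2q}\Pp(\tau=m)^{1/(2q)}\le C$ and
$H_I(u)\le\tau\one\{R_\tau\ge t-u\}$. H\"older's inequality gives the bound for
$H_I$. As arrivals are Poisson, $V$ has the law of the stationary waiting time
$W$. By the distributional form of Little's law \cite{HN}, $Q(0)$ is
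distributed as a Poisson variable with random mean $\lambda W$. So
$\lambda^k\E W^k\le\E Q(0)^k$ for all integers $k\ge1$.
\end{proof}

Let $\Qo(t)=\#\{j:a_j\le\min(t,0),\ b_j>t\}$ in the stationary $s_0$-server
system. It equals $Q_{s_0}(t)$ for $t\le0$. For $t>0$ it equals
$(\xi^{s_0}(t)-s_0)^+$ and is at most $Q_{s_0}(0)\one\{V>t\}$. Thus
\begin{equation}\label{eq:old}
\|\Qo(t)\|_2\le\sqrt\lambda\,\eps(t).
\end{equation}
A tilde will denote an independent copy of the input up to time $0$. Put
$\underline\xi=\min(\xi^\infty,\tilde\xi^\infty)$. For a deterministic level
and profile, let $\Psi_I(s,\xi)=\E\int_IQ^{s,\xi}(y)\,dy$. This is
nondecreasing in $\xi$.

\begin{lemma}[Forgetting the inherited state]\label{lem:forget}
If $s>s_0$ is $\F_0$-measurable, $t\ge0$, and $I\subset[t,\infty)$, then
\[
\E\big[\Psi_I(s,\xi^{s_0})-\Psi_I(s,\underline\xi)\big]\le\sqrt\lambda\,\eps(t).
\]
\end{lemma}

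\begin{proof}
We have
$\xi^{s_0}(x)-\xi^\infty(x)=\sum_{a_j\le0}\one\{a_j\le x-S_j<b_j\}$.
Averaging the $j$th term over $S_j$ gives the compensator
$\int\Qo(x-y)F(dy)$. By \eqref{eq:old} and \eqref{eq:moments}, its $L^2$ norm
is at most $\sqrt\lambda\,\eps(x)$. The second moment of the martingale
remainder is at most the mean of the compensator. Moreover, $\xi^\infty(x)$ and
$\tilde\xi^\infty(x)$ are independent Poisson variables with mean
$\lambda\E(S-x)^+$. Hence
\begin{equation}\label{eq:profile}
\|\xi^{s_0}(x)-\underline\xi(x)\|_2\le\sqrt\lambda\,\eps(x).
\end{equation}

Condition on $\F_0$ and the copy. Pass from the capacity $(s-\xi^{s_0})^+$ to
$(s-\underline\xi)^+$ by advancing the $s$ ordered availability times one at a
time. During each move the other servers provide at least
$(s-1-\xi^{s_0})^+\ge(s_0-\xi^{s_0})^+$, so \eqref{eq:dom} applies. At most
$\xi^{s_0}(u)-\underline\xi(u)$ of the moves cross a given $u$. By
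\eqref{eq:probe}, \eqref{eq:profile}, and Cauchy--Schwarz, the expectation in
the lemma is at most
\[
\int_0^\infty\sqrt\lambda\,\eps(u)\,\|H_I(u)\|_2\,du
\le\sqrt\lambda\int_0^\infty\eps(u)\,\eps(t-u)\,du
\le\sqrt\lambda\,\eps(t).\qedhere
\]
\end{proof}

\begin{lemma}[Local bounds]\label{lem:local}
Let $s\ge s_0$. Then $\Pp(X_s(0)=k)\le C/\sqrt\lambda$ for every integer $k$.
If $|k-\lambda|\le\beta_2\sqrt\lambda$, then also
$\Pp(X_s(0)=k)\ge c/\sqrt\lambda$.
\end{lemma}

\begin{proof}
Call a customer \emph{long} if $a_j\in(-1/2,0]$ and $S_j>1/2$. A long customer
is present at time $0$. By (M2), adding one raises $X_s(0)$ by at least one.
Generate the long customers as the first $P$ terms of an i.i.d.\ sequence,
where $P$ is independent and Poisson with mean at least $\theta\lambda/2$.
Given everything but $P$, at most one value of $P$ yields $X_s(0)=k$. This
proves the upper bound.

Now let $J$ be the number of all arrivals in $(-1/2,0]$, and let $X^{(j)}$ have
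the law of $X_s(0)$ given $J=j$. Adding an arrival time makes none of the first
$j$ ordered arrival times later. By (M3) there is a coupling with
$X^{(j+1)}\le X^{(j)}+1$. Therefore
\begin{equation}\label{eq:noskip}
\Pp(X^{(j)}=k)\ge\Pp(X^{(j)}\le k)-\Pp(X^{(j+1)}\le k).
\end{equation}
In the coupling that adds customers with their own service times,
$X^{(j+n)}-X^{(j)}$ is at least the number of long customers among the $n$
added. In this coupling $X^{(J)}=X_s(0)$. Since
$X_\infty\le X_s\le s_0+Q_{s_0}$, we have $\E|X^{(J)}-k|\le C\sqrt\lambda$.

Put $j_\pm=\lfloor\lambda/2\pm K\sqrt\lambda\rfloor$. For a large constant $K$,
Markov's and Chebyshev's inequalities give
$X^{(j_-)}\le k<X^{(j_+)}$ with probability at least $2/3$. Summing
\eqref{eq:noskip} shows that $\sum_{j_-\le j<j_+}\Pp(X^{(j)}=k)\ge1/3$. For
each of these $j$, Stirling's formula gives $\Pp(J=j)\ge c/\sqrt\lambda$.
\end{proof}

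\subsection{Accuracy of replay}

\begin{theorem}[Levels and marginal values]\label{thm:accuracy}
Under \eqref{eq:moments}, for $\lambda\ge\lambda_0$, $s>s_0$, and $T\ge1$,
\begin{align}
\|\widehat L_T(s)-L(s)\|_4&\le C\sqrt{\lambda/T},\label{eq:level}\\
\|\widehat L_T(s)-\widehat L_T(s+1)-G(s)\|_4&\le C/\sqrt T.\label{eq:diff}
\end{align}
\end{theorem}

\begin{proof}
We bound the dependence of one unit block on the past. Shift time so that the
conditioning time is $0$ and the replay began at $-v\le0$. For an integer
$t\ge0$ put
\[
I=[t,t+1),\qquad A=\int_I\widehat Q_s,\qquad
D=\int_I(\widehat Q_s-\widehat Q_{s+1}).
\]
All bounds below are uniform in $v$. The profile $\widehat\xi$ of the level-$s$
replay at time $0$ satisfies $\xi^\infty\le\widehat\xi\le\xi^s$.

\emph{Step 1: moments.} As $\widehat Q_s\le Q_{s_0}$, we have
$\|A\|_q\le C\sqrt\lambda$. Raising the replay level to $s+1$ adds one server at
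the first time $z\ge-v$ at which at most $s$ inherited customers remain. By
\eqref{eq:probe},
\begin{equation}\label{eq:D}
D=\int_z^{t+1}N_I(u)\,du,
\end{equation}
where $N_I(u)$ refers to a probe in the level-$s$ replay. Applying
\eqref{eq:dom} at time $-v$ gives $\|N_I(u)\|_q\le\eps(t-u)$. Hence
$\|D\|_q\le C$.

\emph{Step 2: a bound for long lags.} We use the following comparison. Let
$\Psi^-\le\Psi^+$ be nondecreasing functionals of a profile. If $\Theta$ is
$\F_0$-measurable and $\Psi^-(\xi^\infty)\le\Theta\le\Psi^+(\xi^s)$, then
\begin{equation}\label{eq:compare}
\|\Theta-\E\Psi^+(\xi^s)\|_1\le\E|\Theta-\Psi^+(\tilde\xi^s)|
\le2\,\E\big[\Psi^+(\xi^s)-\Psi^-(\underline\xi)\big].
\end{equation}
The first inequality is Jensen's. The second holds because both $\Theta$ and
$\Psi^+(\tilde\xi^s)$ are at least $\Psi^-(\underline\xi)$.

After time $0$, both $\widehat Q_s-Q^{s,\widehat\xi}$ and $Q_s-Q^{s,\xi^s}$ lie
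between $0$ and $\Qo$. Apply \eqref{eq:compare} with
$\Psi^\pm=\Psi_I(s,\cdot)$, and use \eqref{eq:old} and
Lemma~\ref{lem:forget}. Doing this at levels $s$ and $s+1$ gives
\begin{equation}\label{eq:long}
\|\E[A\mid\F_0]-L(s)\|_1\le\sqrt\lambda\,\eps(t),\qquad
\|\E[D\mid\F_0]-G(s)\|_1\le\sqrt\lambda\,\eps(t).
\end{equation}
We must remove the factor $\sqrt\lambda$ from the second bound.

\emph{Step 3: a bound for short lags.} Let $t\ge1$. The part of \eqref{eq:D}
with $u<t/2$ has mean at most $\eps(t)$. The event $\{V\le t/2\}$ belongs to
$\F_0$ and fails with probability at most $\eps(t)$. On it, $z\le t/2$, and
every customer with $a_j\le0$ has started by time $t/2$. A probe added later is
then a probe for the capacity $\kappa=(s-\widehat\xi)^+$. On this event the
rest of \eqref{eq:D} has conditional mean
\[
\Theta=\int_{t/2}^{t+1}\sum_{m\ge0}
\E^R\big[\one\{u+R_m\in I\}\,\pi_m^\kappa(u)\big]\,du .
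\]
By \eqref{eq:dom}, $\|\Theta\|_2\le C$. Cauchy--Schwarz on the exceptional
event gives $\|\E[D\mid\F_0]-\Theta\|_1\le\eps(t)$.

By \eqref{eq:sandwich}, comparison \eqref{eq:compare} applies with
\begin{align*}
\Psi^+(\xi)&=\int_{t/2}^{t+1}\sum_{m\ge0}
\Pp\big(u+R_m\in I,\ Q^{s,\xi}(u+R_i)>0\ \ \forall i\le m\big)\,du,\\
\Psi^-(\xi)&=\int_{t/2}^{t+1}\sum_{m\ge0}
\Pp\big(u+R_m\in I,\ Q^{s,\xi}(u+R_i)>i\ \ \forall i\le m\big)\,du .
\end{align*}
By stationarity, $\Pp(\tau_s(u)>m\mid R)$ does not depend on $u$. So
\begin{equation}\label{eq:mass}
\int_{\mathbb R}\Pp\big(u+R_m\in I,\ \tau_s(u)>m\big)\,du=\Pp(\tau_s(0)>m).
\end{equation}
Put $\gamma=\E\tau_s(0)$. When $V\le t/2$, the queues $Q^{s,\xi^s}$ and $Q_s$
agree from time $t/2$ on. Summing \eqref{eq:mass} and using
Lemma~\ref{lem:busy} therefore gives $|\E\Psi^+(\xi^s)-\gamma|\le\eps(t)$.

Next we bound $\E[\Psi^+(\xi^s)-\Psi^-(\underline\xi)]$. By \eqref{eq:mass},
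the terms with $m\ge t$ contribute at most $\eps(t)$. For $m<t$, condition on
$R$ and take a union bound over $i\le m$. These terms contribute at most
$t^2\sup_J\int_Jp(y)\,dy$, where $J$ ranges over unit intervals in
$[t/2,\infty)$ and
\[
p(y)=\Pp\big(Q^{s,\xi^s}(y)>0,\ Q^{s,\underline\xi}(y)\le t\big).
\]
For every integer $k\ge0$,
\[
p(y)\le\Pp(V>t/2)+\Pp(0<Q_s(y)\le t+k)
+\frac{\E[Q^{s,\xi^s}(y)-Q^{s,\underline\xi}(y)]}{k+1}.
\]
The middle term is at most $C(t+k)/\sqrt\lambda$ by Lemma~\ref{lem:local}. By
Lemma~\ref{lem:forget}, the last numerator integrates over $J$ to
$\omega\sqrt\lambda$ for some $\omega\le\eps(t)$. The choice
$k=\lfloor\sqrt{\lambda\omega}\rfloor$ gives
$\int_Jp\le\eps(t)+Ct/\sqrt\lambda$. Altogether,
\begin{equation}\label{eq:short}
\|\E[D\mid\F_0]-\gamma\|_1\le\eps(t)+Ct^3/\sqrt\lambda .
\end{equation}

\emph{Step 4: combining the bounds.} At $t=\lceil\lambda^{1/12}\rceil$,
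\eqref{eq:long} and \eqref{eq:short} give $|G(s)-\gamma|\le C\lambda^{-1/4}$.
Fix an exponent $r>0$. Use \eqref{eq:short} if $\lambda\ge t^{4r+6}$ and
\eqref{eq:long} otherwise. In both cases
$\|\E[D\mid\F_0]-G(s)\|_1\le C_rt^{-r}$. Since $G(s)\le C$ and
$\|\cdot\|_4\le\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$, Step 1 yields
\begin{equation}\label{eq:proj}
\|\E[D\mid\F_0]-G(s)\|_4\le\eps(t)\qquad(t\ge0).
\end{equation}

Return to the original clock, and let $D_k$ be the block on $[k,k+1)$. It is
$\F_{k+1}$-measurable. The usual expansion into martingale projections (see
\cite{Wu}) reads
\[
D_k-G(s)=\sum_{t=0}^k\big(\E[D_k\mid\F_{k+1-t}]-\E[D_k\mid\F_{k-t}]\big)
+\big(\E[D_k\mid\F_0]-G(s)\big).
\]
For fixed $t$, the summands are martingale differences in $k$. By
\eqref{eq:proj} and Step 1 their $L^4$ norms are at most $\eps(t)$, so their
sum over $k<T$ has norm at most $\sqrt T\,\eps(t)$. The last term has norm at
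most $\eps(k)$. Summation proves \eqref{eq:diff}; Step 1 covers a final
incomplete block. The same interpolation and expansion, applied to
$A/\sqrt\lambda$ and \eqref{eq:long}, prove \eqref{eq:level}.
\end{proof}

\subsection{Curvature and location of the optimum}

A subscript $\lambda$ now records the arrival rate when it varies.

\begin{theorem}[Strong convexity and load sensitivity]\label{thm:curvature}
Under \eqref{eq:moments}, for every $s>\lambda$,
\begin{equation}\label{eq:weber}
G(s)-G(s+1)\ge\Pp(Q_s(0)=1),
\end{equation}
and $G_\lambda(s)$ is nondecreasing in $\lambda<s$. If $\lambda\ge\lambda_0$,
$s_0\le s\le\lambda+\beta_2\sqrt\lambda$, $0\le\eta\le\sqrt\lambda$, and
$\lambda+\eta<s$, then
\begin{equation}\label{eq:curv}
G(s)-G(s+1)\ge\frac c{\sqrt\lambda},\qquad
G_{\lambda+\eta}(s)-G_\lambda(s)\ge\frac{c\eta}{\sqrt\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Take the constant capacity $\kappa\equiv s$, which is the system started empty.
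Its queue length increases in law to $Q_s(0)$. Lemma~\ref{lem:probe} gives
\[
G(s)=\lim_{T\to\infty}\frac1T\int_0^T\sum_{m\ge0}
\E\big[\one\{u+R_m<T\}\,\pi_m^s(u)\big]\,du .
\]
Every term is nonincreasing in $s$ and nondecreasing in $\lambda$. The term
$m=0$ contributes $\Pp(X_s>s)$ to the limit. Keeping only this term in a
difference, and using $X_{s+1}\le X_s$, we obtain
\[
G(s)-G(s+1)\ge\Pp(X_s>s)-\Pp(X_{s+1}>s+1)\ge\Pp(X_s=s+1).
\]
This is \eqref{eq:weber}, and Lemma~\ref{lem:local} gives the first bound in
\eqref{eq:curv}.

To raise the rate by $\eta$, add an independent stream. Its number $P$ of long
customers is Poisson with mean in $[\theta\eta/2,\eta/2]$, and $X_s(0)$ rises
by at least $P$. Again keeping only $m=0$, Lemma~\ref{lem:local} gives
\[
G_{\lambda+\eta}(s)-G_\lambda(s)\ge\Pp_\lambda(s-P<X_s\le s)
\ge\frac c{\sqrt\lambda}\,\E\min(P,\sqrt\lambda)
\ge\frac{c\eta}{\sqrt\lambda}.\qedhere
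\]
\end{proof}

\begin{lemma}[Location]\label{lem:location}
There are constants $\beta_0\in(0,1]$ and $C_1\ge1$ such that
$f^*\le\lambda+C_1\sqrt\lambda$ and
\[
hL(s)\ge(C_1+3)\sqrt\lambda\qquad\text{for }
\lambda<s\le\lambda+4\beta_0\sqrt\lambda .
\]
In particular, $\lambda+4\beta_0\sqrt\lambda<s^*\le\lambda+C_1\sqrt\lambda$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:busy} with $\beta=1$ supplies $C_1$. For $s>\lambda$ consider
the work that the infinite-server system has done and the $s$-server system has
not:
\[
\mathcal W(t)=\sum_{a_j\le t}\big[\min(S_j,t-a_j)-\min(S_j,(t-b_j)^+)\big]\ge0 .
\]
The $j$th term has time integral $(b_j-a_j)S_j$, and its two factors are
independent. Campbell's formula and Little's law give $\E\mathcal W(t)=L(s)$.
Since $\mathcal W'\ge X_\infty-s$, for every $n\ge1$,
\[
L(s)\ge\E\,\Xi_n^+-n(s-\lambda),\qquad
\Xi_n:=\int_0^n(X_\infty(t)-\lambda)\,dt .
\]
The variable $\Xi_n$ is a compensated Poisson integral. Its $k$th cumulant is
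at most $\lambda nM_k$, and its variance is at least $\theta\lambda n/8$. By
H\"older's inequality,
\[
2\,\E\,\Xi_n^+=\E|\Xi_n|\ge(\E\,\Xi_n^2)^{3/2}/(\E\,\Xi_n^4)^{1/2}
\ge2c\sqrt{\lambda n}.
\]
Choose $n$ with $c\sqrt n\ge1+(C_1+3)/h$, and put $\beta_0=1/(4n)$.
\end{proof}

Since $f(s+1)-f(s)=1-hG(s)$, these two results give quadratic growth. For
$0\le k\le\beta_2\sqrt\lambda$,
\begin{equation}\label{eq:growth}
|s-s^*|\ge k\quad\Longrightarrow\quad
\ell_\lambda(s)\ge c\,\{(k-1)^+\}^2/\sqrt\lambda .
\end{equation}

\subsection{Terminal identification and cumulative regret}

\begin{theorem}[Terminal gap]\label{thm:terminal}
Assume \eqref{eq:moments}, $\lambda\ge\lambda_0$, and $T\ge1$. Then
\[
\E\,\ell_\lambda(\widehat s_T)\le C\Big(\frac{\sqrt\lambda}T+\frac1{\sqrt T}\Big).
\]
If $\mathcal A$ is a safe set, the same bound holds for the uncapped gap
$\E[f(\widehat s_T^{\mathcal A})-f^*]$.
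\end{theorem}

\begin{proof}
Start with a safe set and take $\beta=\beta_1/2$. For $s^*+i\in\mathcal A$,
$i\ge1$, put $g_i=f(s^*+i)-f(s^*+i-1)$, and let $e_i$ be the error of the
corresponding increment of $\widehat f_T$. By \eqref{eq:curv} and
\eqref{eq:diff},
\[
g_i\ge c(i-1)/\sqrt\lambda,\qquad\|e_i\|_4\le C/\sqrt T .
\]
Suppose that $s=s^*+k\in\mathcal A$ and $\widehat f_T(s)\le\widehat f_T(s^*)$.
Then $\sum_{i\le k}g_i\le\sum_{i\le k}|e_i|$, and so
\begin{equation}\label{eq:erm}
f(s)-f^*=\sum_{i\le k}g_i\le\sum_i(2|e_i|-g_i)^+ .
\end{equation}
Each summand has mean at most $C\min(T^{-1/2},T^{-2}g_i^{-3})$. Use the first
bound for $i\le2+\sqrt{\lambda/T}$ and the second for larger $i$. The total is
at most $C(1/\sqrt T+\sqrt\lambda/T)$. Levels below $s^*$ are treated in the
same way.

Without a safe set, take $\beta=\beta_0$ and $s_1=s_0+1$. Consider the event
\[
|\bar X_T-\lambda|\le\beta_0\sqrt\lambda,\qquad
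|\widehat f_T(s)-f(s)|\le\sqrt\lambda/2\quad\text{for }s\in\{s_1,s^*\}.
\]
It fails with probability at most $C/T$, by \eqref{eq:level} and
$\operatorname{Var}\bar X_T\le\lambda M_2/T$. Its failure thus contributes at
most $C\sqrt\lambda/T$.

On this event $s^*$ is a candidate and
$\widehat f_T(s^*)\le\lambda+(C_1+\frac12)\sqrt\lambda$. By (M1) and
Lemma~\ref{lem:location}, every candidate $s\le s_1$ has
\[
\widehat f_T(s)\ge\lambda-\sqrt\lambda+h\widehat L_T(s_1)
\ge\lambda+(C_1+\tfrac32)\sqrt\lambda .
\]
Also $\widehat f_T(s)\ge s$. Hence $\widehat s_T$ lies in the safe set
$\mathbb Z\cap[s_1,\lambda+(C_1+1)\sqrt\lambda]$, and \eqref{eq:erm} applies.
\end{proof}

\begin{remark}[An empty start]
If the system opens empty at time $0$, apply the procedure to the window
$[T/2,T]$. The absence of earlier arrivals changes that record with probability
at most $\lambda\E(S-T/2)^+$. The bound of Theorem~\ref{thm:terminal} therefore
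persists for $T\ge\lambda^\alpha$, for any fixed $\alpha>0$, with constants
depending also on $\alpha$.
\end{remark}

\begin{theorem}[Regret]\label{thm:regret}
Assume \eqref{eq:moments}, $\lambda\ge\lambda_0$, a safe set $\mathcal A$, and
the no-wait initial state. For $T\ge1$, the online policy makes at most
$\log_3T$ changes by time $T$ and satisfies
\[
\max\big\{\E\,\mathrm{Reg}^{\rm ps}(T),\ \E\,\mathrm{Reg}^{\rm real}(T)\big\}
\le C\big(\sqrt\lambda\log(1+T)+\sqrt T\big).
\]
\end{theorem}

\begin{proof}
Take $\beta=\beta_1/2$, so that every level used exceeds $s_0$. By induction,
each customer starts no later than in the stationary $s_0$-server system. The
check at time $t_k$ therefore fails with probability at most
$\Pp(V>t_{k-1})\le C/(t_k\sqrt\lambda)$. Every level in $\mathcal A$ has gap at
most $C\sqrt\lambda$. By Theorem~\ref{thm:terminal}, the epoch $[t_k,t_{k+1})$
contributes at most $C(\sqrt\lambda+\sqrt{t_k})$ to expected pseudo-regret. The
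initial epoch contributes at most $C\sqrt\lambda$. Summation gives the first
bound.

For the second, we show that each epoch adds at most a further $C\sqrt\lambda$.
Shift its start to $0$, and let $I$ be its part before the horizon. Its level
$s$ is $\F_0$-measurable, and during $I$,
\[
Q\le\Qo+Q^{s,\xi^{s_0}}.
\]
If $B(t)>s$, then no service has started in this epoch. Hence
$(B-s)^+\le(\xi^{s_0}-s_0)^+=\Qo$. By \eqref{eq:old} and
Lemma~\ref{lem:forget}, the expected cost on $I$ is at most
\[
\E\big[s|I|+h\Psi_I(s,\underline\xi)\big]+C\sqrt\lambda .
\]
Now $\underline\xi\le\tilde\xi^\infty$, and $\tilde\xi^\infty$ is independent
of $s$. For each fixed $s$,
$\E\Psi_I(s,\tilde\xi^\infty)\le\E\Psi_I(s,\xi^s)\le|I|L(s)$. The expected cost
is thus at most $|I|\,\E f(s)+C\sqrt\lambda$.
\end{proof}

\subsection{Matching lower bounds}

We now let a decision at time $t$ depend on $F$, on independent randomization,
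and on all pairs $(a_j,S_j)$ with $a_j\le t$ and $a_j+S_j>0$. These data
determine $\mathcal D_t$. They also determine the trajectory of any policy on
$[0,t]$, from either the no-wait state or the empty state.

\begin{theorem}[Lower bounds at every service law]\label{thm:lower}
Fix any $F$ satisfying \eqref{eq:moments}. For every $\Lambda\ge\lambda_0$
there are an interval
$\mathcal J\subset[\Lambda-C\sqrt\Lambda,\Lambda+C\sqrt\Lambda]$ and a set
$\mathcal A$ that is safe for all $\lambda\in\mathcal J$, with
$\beta_1=3\beta_0$ and $\beta_2=C_1+2$, such that the following holds. For
every terminal rule $\check s_T$ and every staffing policy, even if they are
told $F$, $\mathcal J$, and $\mathcal A$,
\begin{align*}
\sup_{\lambda\in\mathcal J}\E_\lambda\,\ell_\lambda(\check s_T)
&\ge c\Big(\frac{\sqrt\Lambda}T+\frac1{\sqrt T}\Big)&&(T\ge1),\\
\sup_{\lambda\in\mathcal J}\E_\lambda\,\mathrm{Reg}^{\rm ps}(T)
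&\ge c\big(\sqrt\Lambda\log T+\sqrt T\big)&&(T\ge2).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Choice of the interval.} By convexity, $s^*(\lambda)$ is the least
$s>\lambda$ with $hG_\lambda(s)\le1$. By Theorem~\ref{thm:curvature} it is
nondecreasing in $\lambda$. Put $w=\beta_0\sqrt\Lambda/4$ and
$n=\lceil8C_1/\beta_0\rceil$. Lemma~\ref{lem:location} gives
$s^*(\Lambda+nw)-s^*(\Lambda)\ge nw-C_1\sqrt\Lambda\ge nw/2$. So some
$x\in[\Lambda,\Lambda+nw]$ satisfies
\[
s^*(x+w)-s^*(x)\ge w/2 .
\]
Let $\mathcal J=[x-w,x+2w]$, and let $\mathcal A$ consist of the integers from
$s^*(x-w)$ to $s^*(x+2w)$. Lemma~\ref{lem:location} shows that $\mathcal A$ is
safe throughout $\mathcal J$.

\emph{Two-point inequality.} Let $r_t(\lambda)$ be the expected capped gap of a
decision at time $t\ge1$. The data form a Poisson process whose intensity is
$\lambda$ times a fixed measure of mass $t+1$. The Hellinger affinity between
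rates $\lambda$ and $\lambda+\eta$ is
$\exp\{-(t+1)(\sqrt{\lambda+\eta}-\sqrt\lambda)^2/2\}$. It is at least
$e^{-1/32}$ if $\lambda\in\mathcal J$ and $0\le\eta\le w/\sqrt t$. The overlap
$\int\min(dP,dP')$ of two laws is at least half their squared affinity
\cite{Ts}. Hence
\begin{equation}\label{eq:lecam}
r_t(\lambda)+r_t(\lambda+\eta)\ge\tfrac14\min_s
\{\ell_\lambda(s)+\ell_{\lambda+\eta}(s)\}.
\end{equation}

\emph{Uncertainty about the load.} Let $1\le t\le(w/16)^2$ and
$\eta=w/\sqrt t$, so that $\eta\ge16$. Put
$\Delta(\lambda)=s^*(\lambda+\eta)-s^*(\lambda)$. Monotonicity gives
\[
\int_{x-w}^{x+w}\Delta(\lambda)\,d\lambda
=\int_{x+w}^{x+w+\eta}s^*(\lambda)\,d\lambda
-\int_{x-w}^{x-w+\eta}s^*(\lambda)\,d\lambda\ge\frac{\eta w}2 .
\]
Thus $\Delta$ has average at least $\eta/4$ on $[x-w,x+w]$. Every level is at
distance at least $\Delta/2$ from one of the two optima. By \eqref{eq:growth},
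\eqref{eq:lecam}, and Jensen's inequality,
\begin{equation}\label{eq:low1}
\frac1{|\mathcal J|}\int_{\mathcal J}r_t(\lambda)\,d\lambda
\ge\frac{c\,(\eta/8-1)^2}{\sqrt\Lambda}\ge\frac{c\sqrt\Lambda}t .
\end{equation}

\emph{A near tie between adjacent levels.} Put $s=s^*(x)$. Then
$hG_x(s)\le1<hG_{x+w}(s)$. Let
$y=\sup\{\lambda\in[x,x+w]:hG_\lambda(s)\le1\}$, $\eta=w/\sqrt T$, and
$\lambda_\pm=y\pm\eta/2$. Applying \eqref{eq:curv} between $y\pm\eta/4$ and
$\lambda_\pm$ gives
\[
hG_{\lambda_+}(s)\ge1+c/\sqrt T,\qquad hG_{\lambda_-}(s)\le1-c/\sqrt T .
\]
By convexity, every level at most $s$ loses at least $c/\sqrt T$ at
$\lambda_+$. Every larger level loses as much at $\lambda_-$. So
\eqref{eq:lecam} gives
\begin{equation}\label{eq:low2}
r_t(\lambda_-)+r_t(\lambda_+)\ge c/\sqrt T\qquad(1\le t\le T).
\end{equation}

Take $t=T$ in \eqref{eq:low1} and \eqref{eq:low2} for the terminal bound. When
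$T>(w/16)^2$, \eqref{eq:low2} suffices because $\sqrt\Lambda/T\le C/\sqrt T$.
For regret, integrate both inequalities over $t$. They give lower bounds of
orders $\sqrt\Lambda\log\min(T,\Lambda)$ and $\sqrt T$. These imply the claim,
since $\sqrt\Lambda\log(T/\Lambda)\le2\sqrt T$ for $T\ge\Lambda$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{When learning adds value.}
By \eqref{eq:growth}, a square-root rule whose safety factor is wrong by a
fixed amount has a gap of order at least $\sqrt\lambda$. With any prescribed
probability below one, replay does better after a number of mean service times
that does not grow with the system. A horizon of order $\sqrt\lambda$ is
necessary and sufficient, in the minimax sense, for a bounded expected capped
gap. A horizon of order $\lambda$ locates $s^*$ to within a bounded number of
servers, again with prescribed probability.

\paragraph{Direct and replayed averages.}
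Operate one level for a fixed clock time $T\ge1$ and charge for all customers
in the system, as in \cite{NZ}. Each extra arrival with $S>1/2$ in the first
half of the block raises the average cost by at least $h/(2T)$. The first
argument of Lemma~\ref{lem:local} shows that the average falls in any given
interval of length $c\sqrt{\lambda/T}$ with probability at most $1/2$. The
replayed difference in \eqref{eq:diff} is more accurate by a factor of order
$\sqrt\lambda$. This compares estimators; it is not a lower bound for every
ranking algorithm.

\paragraph{Terminal identification and learning cost.}
The experiments of \cite{NZ}, which include pricing, show a tradeoff between
these two criteria. For staffing alone, in the setting of
Theorem~\ref{thm:regret}, one policy has the optimal order for both. The record
is the same at every staffing level, so no exploration is needed.

\paragraph{Limitations.}
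The model has no pricing, abandonment, or dependence of service times on
congestion. We have not sought the weakest moment assumption, and the constants
are not numerical prescriptions. The regret upper bound needs a safe set and
the no-wait start. The regret lower bound concerns pseudo-regret only, since a
policy that reacts to the current queue can cost less than the best fixed
level.

\section{Conclusion}

For a large $M/G/s$ queue with linear costs and finite service moments of all
orders, the staffing level can be learned with minimax capped gap of order
$\sqrt\lambda/T+1/\sqrt T$. Given a safe set and a no-wait start, the minimax
pseudo-regret has order $\sqrt\lambda\log T+\sqrt T$. In each rate, the first
term reflects uncertainty about the load and the second reflects near ties
between adjacent integers. Knowing the service law improves neither order.

\end{document}
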